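# A Short Regret Proof for Value-Biased Maximum Likelihood Estimation in Discounted Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Value-Biased Maximum Likelihood Estimation (VBMLE) in discounted linear Markov decision processes (MDPs), for which Hung, Hsieh, Mete and Kumar (2023) state a regret bound of $O(d\sqrt T\log T/(1-\gamma)^2)$. We give a short, self-contained analysis with two lemmas. The first bounds the log-likelihood ratio by a concave quadratic over the whole parameter set. The second shows that the maximum of the VBMLE objective satisfies an approximate Bellman inequality.

With the original bias weight $\sqrt t$, we obtain the rate $d\sqrt T\log T$ for all $T$, and the stated bound on every finite MDP once $T$ is large. With the weight $(1-\gamma)^2\sqrt t$, the stated bound holds uniformly in $T$ and $\gamma$. Counterexamples show that two stronger readings of the original statement are false.

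## 1 Introduction

Model-based reinforcement learning (RL) estimates the dynamics of an environment and plans with the estimate. In a linear MDP, also called a linear mixture MDP, the transition probabilities are linear in an unknown vector $\theta^*\in\mathbb R^d$. VBMLE explores such an MDP by solving one optimization problem per step: it maximizes the log-likelihood plus $\alpha(t)$ times the optimal value of the current state.

The main theorem of Hung et al. (2023, Theorem 2) states that, for $\alpha(t)=\sqrt t$ and with probability at least $1-1/T-3\delta$,

$$\mathcal R(T)=O\!\left(\frac{d\sqrt T\log T}{(1-\gamma)^2}\right).\tag{1}$$

Their argument first locates the ordinary maximum likelihood estimator (MLE). This takes a compensated supermartingale, a follow-the-leader regret bound and a self-bounding estimate of the quadratic variation. Taylor expansions, a further gradient bound and a five-term regret decomposition then connect the MLE to the algorithm.

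That argument also leaves three points unresolved in its Appendix B.2. The explicit regret bound is quadratic in $d$. The last display drops a factor of order $p_{\min}^{-2}(1-\gamma)^{-2}$. Finally, a telescoping step treats the model and policy of round $t$ as those of round $t+1$, although both may change with the current state. This suggests a question: *can the regret be read directly from the objective that VBMLE maximizes?*

We show that it can. The contributions are as follows.

- **A two-lemma proof.** Appendices A and B.1 contain the whole argument. It uses Ville's inequality once and the Azuma–Hoeffding inequality once. It needs no auxiliary estimator, derivatives, covering numbers or count of policy switches.
- **The regret bound.** For $\alpha(t)=\sqrt t$, we prove $O(d\sqrt T\log T/(1-\gamma)^4)$ for all $T$. On each finite MDP we also prove (1), with constant one, for all large $T$. For $\alpha(t)=(1-\gamma)^2\sqrt t$, we prove (1) for all $T$ and $\gamma$.
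- **The limits of the statement.** For $\alpha(t)=\sqrt t$, (1) is false if it is required to hold uniformly in $T$ and $\gamma$. It is also false if the regret evaluates each round's policy as though that policy were kept forever. We use the regret of Zhou et al. (2021), whom Hung et al. cite for the definition.

## 2 Related Works

**Value Biasing for Bandits and RL.** The principle goes back to Kumar and Becker (1982) and Kumar and Lin (1982). It has been applied to linear bandits (Hung et al., 2021), tabular MDPs (Mete et al., 2021) and deep world models (Mete et al., 2026). The closest work is Hung et al. (2023). We keep three of its steps: comparing the objective with its value at $\theta^*$, changing measure by a likelihood ratio, and completing a square.

Liu et al. (2023) analyze a similar objective in episodic problems through Hellinger distances and an eluder coefficient. Yang et al. (2025) treat linear mixture games, including discounted ones. Both measure value from a fixed initial state or distribution, so they do not cover a bias that follows the current state along one trajectory. We know of no other proof for the algorithm considered here.

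**Infinite-Horizon Discounted Linear MDPs.** Zhou et al. (2021) control changes of policy by updating rarely, and Moulin and Neu (2023) do so by regularizing the planner. VBMLE does neither. We instead test each maximization at the preceding maximizer, a familiar device in follow-the-leader arguments (Kalai and Vempala, 2005). Using it to obtain a Bellman inequality is the main new step. Our determinant estimate is standard (Hazan et al., 2007; Abbasi-Yadkori et al., 2011).

**Likelihood Ratios and Portfolios.** Hung et al. (2023) point out the link between this likelihood and portfolio selection. We exploit it through the shrinking argument that Blum and Kalai (1999) gave for the universal portfolio of Cover (1991). Lee et al. (2024) already combined that argument with Ville's inequality; see also Kirschner et al. (2025) and Clerico et al. (2025). Evaluating a likelihood at the midpoint between a model and the truth is classical (see van de Geer, 1993). Lemma 1 combines these known ideas.

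## 3 Problem Formulation

**Linear MDPs.** Let $\mathcal S$ be a countable state space, $\mathcal A$ a finite action space, and $r:\mathcal S\times\mathcal A\to[0,1]$ a known reward. Let $\gamma\in(0,1)$ and $H:=1/(1-\gamma)$. The transition probabilities are

$$P(s'|s,a)=\langle\phi(s'|s,a),\theta^*\rangle,$$

where $\phi$ is known, $\|\phi(s'|s,a)\|_2\le L$ and $\|\theta^*\|_2\le\sqrt d$. We retain the assumption of Hung et al. (2023).

**Assumption 1.** *The learner knows which transitions have probability zero, and knows a lower bound $p=p_{\min}>0$ on all other transition probabilities.*

Let $\mathbb P$ be the set of $\theta$ for which $\langle\phi,\theta\rangle$ is a transition kernel that vanishes on the zero transitions and is at least $p$ on the others. This set is closed and convex, and it contains $\theta^*$.

**Optimal Value and Regret.** For $\theta\in\mathbb P$, let $V^*(s;\theta)$ and $Q^*(s,a;\theta)$ be the optimal value functions. They take values in $[0,H]$. Write $\mathbb E_t$ for expectation given the history $\mathcal F_t:=\sigma(s_1,a_1,\dots,s_t)$. Following Zhou et al. (2021), the learner's value and regret are

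$$W_t:=\mathbb E_t\sum_{i\ge0}\gamma^i r(s_{t+i},a_{t+i}),\qquad \mathcal R(T):=\sum_{t=1}^T\big[V^*(s_t;\theta^*)-W_t\big].$$

The law of $s_1$ is arbitrary. Hung et al. write $V^{\pi_t}(s_t;\theta^*)$ for the learner's value. That notation could also mean the value of the stationary policy computed in round $t$, and Section 6 rules out this reading.

## 4 VBMLE for Linear MDPs

**The Algorithm.** Let $\phi_t:=\phi(s_{t+1}|s_t,a_t)$, fix $\lambda>0$, and put

$$\ell_t(\theta):=\sum_{i<t}\log\langle\phi_i,\theta\rangle\pm\frac\lambda2\|\theta\|_2^2.$$

In each round $t=1,2,\dots$, VBMLE chooses

$$\theta_t\in\arg\max_{\theta\in\mathbb P}\big\{\ell_t(\theta)+\alpha(t)V^*(s_t;\theta)\big\},\qquad a_t\in\arg\max_{a\in\mathcal A}Q^*(s_t,a;\theta_t).$$

Ties may be resolved by any function of the history.

**The Regularizer.** Hung et al. print the plus sign, whereas a ridge penalty has the minus sign. Our proof covers both. We take $\mathbb P$ to be bounded, since otherwise the printed objective has no maximizer. Set

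$$B:=\max_{\theta\in\mathbb P}\|\theta\|_2\ \text{ for the plus sign},\qquad B:=\|\theta^*\|_2\le\sqrt d\ \text{ for the minus sign}.$$

Unless stated otherwise, $O(\cdot)$ hides dependence only on $p,\lambda,L,\delta$ and an upper bound on $B^2/d$. Some dependence on $B$ is unavoidable (Remark 1 in Appendix C.1).

## 5 Regret Analysis

Fix $T\ge2$. The following quantities are used only in the analysis:

$$\beta:=2+2(d+1)\log(T+1)+\lambda B^2,\qquad \Gamma:=d\log\Big(1+\frac{TL^2}{d\lambda}\Big),$$

$$A_t:=\lambda I+\sum_{i<t}\phi_i\phi_i^\top,\qquad \rho_t(\theta):=\frac{\langle\phi_t,\theta\rangle}{\langle\phi_t,\theta^*\rangle},\qquad g_t(\theta):=\beta+\ell_t(\theta^*)-\ell_t(\theta).$$

We write $\|x\|_A^2:=x^\top Ax$. All models in $\mathbb P$ have the same support. Hence, for $\mathcal F_t$-measurable $\theta\in\mathbb P$ and bounded $\mathcal F_t$-measurable $f:\mathcal S\to\mathbb R$,

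$$\mathbb E_t\big[\rho_t(\theta)f(s_{t+1})\big]=\sum_{s'}\langle\phi(s'|s_t,a_t),\theta\rangle f(s').\tag{2}$$

We use two textbook inequalities.

- *Ville.* A nonnegative martingale starting at $1$ ever exceeds $x>0$ with probability at most $1/x$.
- *Azuma–Hoeffding.* Suppose each of $T$ martingale differences lies, given the past, in an interval of length $K$. Then their sum is at most $K\sqrt{(T/2)\log(1/\delta)}$ with probability at least $1-\delta$.

### 5.1 Convergence Analysis of the Likelihood

**Lemma 1.** *With probability at least $1-1/T$,*

$$g_t(\theta)\ge\tfrac14\|\theta-\theta^*\|_{A_t}^2\qquad\text{for all }\theta\in\mathbb P\text{ and }t\le T+1.\tag{3}$$

The proof is in Appendix A.1. Because (3) holds for every $\theta$, it applies directly to the biased estimate. It also gives a confidence ellipsoid for the MLE, which the regret proof does not need.

**Theorem 1.** *On the event (3), for $t\le T+1$, every maximizer $\widehat\theta_t$ of $\ell_t$ over $\mathbb P$ satisfies $\|\widehat\theta_t-\theta^*\|_{A_t}^2\le4\beta$.*

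*Proof.* Combine (3) with $g_t(\widehat\theta_t)\le g_t(\theta^*)=\beta$. ∎

### 5.2 Regret Bound of VBMLE

Let $\alpha(t)=c\sqrt t$ with $c\ge H^{-2}$. We follow a single quantity:

$$D_t:=\max_{\theta\in\mathbb P}\Big\{V^*(s_t;\theta)-\frac{g_t(\theta)}{\alpha(t)}\Big\}-W_t.\tag{4}$$

The expression in braces is the VBMLE objective, shifted and rescaled, so $\theta_t$ attains the maximum. Testing at $\theta^*$ gives

$$V^*(s_t;\theta^*)-W_t\le D_t+\beta/\alpha(t).\tag{5}$$

Define the martingale differences $\xi_t:=\mathbb E_tY_t-Y_t$, where

$$Y_t:=\rho_t(\theta_t)V^*(s_{t+1};\theta_t)-W_{t+1}\in[-H,H/p].$$

**Lemma 2.** *On the event (3), for $H^2\le t\le T$,*

$$D_t\le\gamma D_{t+1}+\gamma\xi_t+b_t,\qquad b_t:=\min\Big\{\frac Hp,\ \frac{H^3\alpha(t)}{p^2}\|\phi_t\|^2_{A_{t+1}^{-1}}\Big\}.$$

The proof is in Appendix A.2. Summing this inequality gives the main result.

**Theorem 2.** *Under Assumption 1, run VBMLE with $\alpha(t)=c\sqrt t$, where $c\ge(1-\gamma)^2$. For every $T\ge2$ and $\delta\in(0,1)$, with probability at least $1-1/T-\delta$,*

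$$\mathcal R(T)\le\left(\frac{2\beta}c+\frac{cH^4\Gamma}{p^2}+2H^2+\frac{H^2}p\sqrt{2\log\frac1\delta}\right)\sqrt T.$$

*In particular,*

$$\mathcal R(T)=O\!\left(\frac{d\sqrt T\log T}{(1-\gamma)^2}\right)\text{ for }c=(1-\gamma)^2,\qquad \mathcal R(T)=O\!\left(\frac{d\sqrt T\log T}{(1-\gamma)^4}\right)\text{ for }c=1.$$

Appendix B.1 gives the full proof.

*Proof Sketch.* By (5), it is enough to sum the $D_t$. Unrolling Lemma 2 leaves one martingale and the sum of the $b_t$. The latter is bounded by a telescoping log-determinant.

For the weight $\sqrt t$, the same lemmas give the bound exactly as printed once the horizon is large.

**Corollary 1.** *Let $\mathcal S$ be finite and $\alpha(t)=\sqrt t$. There is a constant $C$, depending on the linear MDP, $\lambda$ and $\delta$ but not on $T$, such that $\mathcal R(T)\le C\sqrt T$ with probability at least $1-1/T-2\delta$. Hence, for each $T\ge e^C$, with that probability,*

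$$\mathcal R(T)\le\frac{d\sqrt T\log T}{(1-\gamma)^2}.$$

The proof is in Appendix B.2.

## 6 Counterexamples

Both examples use the algorithm as printed, with the plus sign, any fixed $\lambda>0$ and $\alpha(t)=\sqrt t$. Both are finite MDPs with $p=1/4$, $L=\sqrt2$ and $B\le\sqrt d$. They hold for every tie-breaking rule. The constructions are in Appendix C.

The first shows that, with this weight, one cannot simply remove the threshold on $T$ from Corollary 1, even at the cost of a constant factor.

**Proposition 1.** *For each integer $n\ge11$, there is an instance with $d=2$ and $H=n$ such that, at $T=\lfloor n^4/200\rfloor-n$, we have $\mathcal R(T)\ge nT/33$ almost surely. Thus $\mathcal R(T)=\Omega(n^5)$, whereas $dH^2\sqrt T\log T=O(n^4\log n)$.*

The second concerns the stationary-policy regret, which is studied for other algorithms by Ji and Li (2023). Let $\pi_t$ be an optimal stationary policy for $\theta_t$, and let $V^{\pi_t}(\cdot;\theta^*)$ be its true value.

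**Proposition 2.** *For each integer $n\ge1$, there is an instance with $d=3$ and $\gamma=1/2$ such that, at $T=8004n$ and with probability at least $0.8$,*

$$\sum_{t=1}^T\big[V^*(s_t;\theta^*)-V^{\pi_t}(s_t;\theta^*)\big]\ge\frac n{15}=\Omega(T).$$

## 7 Conclusion

The regret of VBMLE follows from testing its objective at two points, the true parameter and the previous estimate. A quadratic bound on the log-likelihood absorbs the resulting errors. For the unscaled weight $\sqrt t$, the best uniform exponent of $1/(1-\gamma)$ lies between three and four, and we have not determined it.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 1999.
- E. Clerico, H. Flynn, W. Kotłowski and G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.
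- T. Cover. Universal portfolios. *Mathematical Finance* 1, 1991.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.
- Y.-H. Hung, P.-C. Hsieh, X. Liu and P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. *AAAI*, 2021.
- Y.-H. Hung, P.-C. Hsieh, A. Mete and P. R. Kumar. Value-biased maximum likelihood estimation for model-based reinforcement learning in discounted linear MDPs. arXiv:2310.11515, October 2023.
- X. Ji and G. Li. Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. arXiv:2305.15546, 2023.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71, 2005.
- J. Kirschner, A. Krause, M. Meziu and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.
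- P. R. Kumar and A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control* 27, 1982.
- P. R. Kumar and W. Lin. Optimal adaptive controllers for unknown Markov chains. *IEEE Transactions on Automatic Control* 27, 1982.
- J. Lee, S.-Y. Yun and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024. arXiv:2407.13977.
- Z. Liu et al. Maximize to explore: One objective function fusing estimation, planning, and exploration. arXiv:2305.18258, 2023.
- A. Mete, R. Singh, X. Liu and P. R. Kumar. Reward biased maximum likelihood estimation for reinforcement learning. *L4DC*, 2021.
- A. Mete, S. A. Sheikh, T.-H. Lin, D. Kalathil and P. R. Kumar. Optimistic world models: Efficient exploration in model-based deep reinforcement learning. arXiv:2602.10044, 2026.
- A. Moulin and G. Neu. Optimistic planning by regularized dynamic programming. *ICML*, 2023.
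- M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.
- S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics* 21, 1993.
- T. Yang, B. Dai, L. Xiao and Y. Chi. Incentivize without bonus: Provably efficient model-based online multi-agent RL for Markov games. arXiv:2502.09780, 2025.
- D. Zhou, J. He and Q. Gu. Provably efficient reinforcement learning for discounted MDPs with feature mapping. *ICML*, 2021. arXiv:2006.13165.

## A Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 1

Let $\Lambda_t(\theta):=\prod_{i<t}\rho_i(\theta)$, and let $\mu$ be the uniform probability measure on $\mathbb P$ within its affine hull. By (2) with $f=1$, the process $\int\Lambda_t\,d\mu$ is a nonnegative martingale starting at $1$. By Ville's inequality, it never exceeds $T$, with probability at least $1-1/T$. We work on this event.

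Fix $\theta\in\mathbb P$ and $t\le T+1$, and put $\varepsilon=1/(T+1)$. The set $(1-\varepsilon)\theta+\varepsilon\mathbb P$ lies in $\mathbb P$ and has measure at least $\varepsilon^d$. Each $\rho_i$ is linear, and nonnegative on $\mathbb P$. On this smaller set we therefore have $\Lambda_t\ge(1-\varepsilon)^T\Lambda_t(\theta)\ge\Lambda_t(\theta)/e$. Integrating gives

$$\Lambda_t(\theta)\le e(T+1)^{d+1}\qquad\text{for every }\theta\in\mathbb P.\tag{6}$$

For $q,q_*\in(0,1]$,

$$\frac q{q_*}=\Big(\frac{q+q_*}{2q_*}\Big)^2\Big(1-\frac{(q-q_*)^2}{(q+q_*)^2}\Big)\le\Big(\frac{q+q_*}{2q_*}\Big)^2e^{-(q-q_*)^2/4}.$$

Take $q=\langle\phi_i,\theta\rangle$ and $q_*=\langle\phi_i,\theta^*\rangle$, multiply over $i<t$, and apply (6) at $(\theta+\theta^*)/2\in\mathbb P$. This yields

$$\log\Lambda_t(\theta)\le2+2(d+1)\log(T+1)-\frac14\sum_{i<t}\langle\phi_i,\theta-\theta^*\rangle^2.$$

Since $\|\theta-\theta^*\|_2^2\le2\|\theta\|_2^2+2\|\theta^*\|_2^2$, for either sign we also have

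$$\pm\frac\lambda2\big(\|\theta\|_2^2-\|\theta^*\|_2^2\big)\le\lambda B^2-\frac\lambda4\|\theta-\theta^*\|_2^2.$$

Adding the last two inequalities proves (3). ∎

### A.2 Proof of Lemma 2

Abbreviate $V=V^*(\cdot;\theta_t)$, $\rho=\rho_t(\theta_t)$, $\alpha=\alpha(t)$ and $g=g_{t+1}(\theta_t)$. Then $g_t(\theta_t)=g+\log\rho$. Also $1/\alpha\le H$, because $t\ge H^2$ and $c\ge H^{-2}$.

The action $a_t$ is optimal for $\theta_t$, so the Bellman equation and (2) give $V(s_t)=r(s_t,a_t)+\gamma\mathbb E_t[\rho V(s_{t+1})]$. The learner's value satisfies $W_t=r(s_t,a_t)+\gamma\mathbb E_tW_{t+1}$. Thus $V(s_t)-W_t=\gamma\mathbb E_tY_t=\gamma(Y_t+\xi_t)$, and

$$D_t=\gamma\big(\rho V(s_{t+1})-W_{t+1}+\xi_t\big)-\frac{g+\log\rho}\alpha.$$

Now test the maximum defining $D_{t+1}$ at $\theta_t$. Since $g\ge0$ by (3) and $\alpha(t+1)\ge\alpha$,

$$D_{t+1}\ge V(s_{t+1})-W_{t+1}-\frac g\alpha.$$

Combining the two displays,

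$$D_t-\gamma D_{t+1}-\gamma\xi_t\le\gamma(\rho-1)V(s_{t+1})-\frac{\log\rho}\alpha-\frac g{H\alpha}.\tag{7}$$

Put $u=|\langle\phi_t,\theta_t-\theta^*\rangle|\le1$. If $\rho\ge1$, the first two terms on the right sum to at most $H(\rho-1)$. If $\rho<1$, they sum to at most $H(1/\rho-1)$. In both cases the bound is at most $Hu/p$, because $\langle\phi_t,\theta^*\rangle$ and $\langle\phi_t,\theta_t\rangle$ are at least $p$. In particular, the right side of (7) is at most $H/p$.

Finally, put $z=\|\theta_t-\theta^*\|_{A_{t+1}}$. Then

$$\frac{Hu}p-\frac g{H\alpha}\le\frac Hp\|\phi_t\|_{A_{t+1}^{-1}}\,z-\frac{z^2}{4H\alpha}\le\frac{H^3\alpha}{p^2}\|\phi_t\|^2_{A_{t+1}^{-1}},$$

where the first step uses Cauchy–Schwarz and (3), and the second maximizes over $z$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 2

Work on the event (3), where $D_{T+1}\le H$. For $H^2\le t\le T$, iterating Lemma 2 gives

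$$D_t\le\gamma^{T+1-t}H+\sum_{k=t}^T\gamma^{k-t}(\gamma\xi_k+b_k).$$

Sum this over any set $J$ of such rounds and use (5). With $m_k:=\sum_{t\in J,\,t\le k}\gamma^{k-t}\in[0,H]$, we get

$$\sum_{t\in J}\big[V^*(s_t;\theta^*)-W_t\big]\le\sum_{t\in J}\frac\beta{\alpha(t)}+H^2+\sum_{k=1}^T\gamma m_k\xi_k+\sum_{k=1}^Tm_kb_k.\tag{8}$$

Take $J=\{t:H^2\le t\le T\}$. The earlier rounds add at most $H\min\{T,H^2\}\le H^2\sqrt T$ to the regret. We bound the three sums on the right of (8) in turn.

- The first is at most $2\beta\sqrt T/c$.
- The second is a martingale whose increments lie in conditional intervals of length $2H^2/p$. By Azuma–Hoeffding, it is at most $(H^2/p)\sqrt{2T\log(1/\delta)}$ outside an event of probability $\delta$.
- For the third, $A_k=A_{k+1}-\phi_k\phi_k^\top$ gives $\det A_k/\det A_{k+1}=1-\|\phi_k\|^2_{A_{k+1}^{-1}}$. Using $1-x\le-\log x$ and then the AM–GM inequality,
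$$\sum_{k=1}^T\|\phi_k\|^2_{A_{k+1}^{-1}}\le\log\frac{\det A_{T+1}}{\lambda^d}\le d\log\frac{\operatorname{tr}A_{T+1}}{d\lambda}\le\Gamma.$$
Hence the third sum is at most $cH^4\Gamma\sqrt T/p^2$.

Adding these bounds, with $H^2\le H^2\sqrt T$, proves the theorem. The total failure probability is at most $1/T+\delta$. ∎

### B.2 Proof of Corollary 1

In this proof, $O(\cdot)$ may depend on everything except $T$. We absorb errors smaller than the action gap, in the spirit of Simchowitz and Jamieson (2019).

Put $G_t:=V^*(s_t;\theta^*)-W_t$ and $\Delta_t:=V^*(s_t;\theta^*)-Q^*(s_t,a_t;\theta^*)$. Both lie in $[0,H]$, and the Bellman equations give

$$G_t=\Delta_t+\gamma\mathbb E_tG_{t+1}.\tag{9}$$

If no action is suboptimal, the regret is zero. Otherwise, let $\eta>0$ be the least positive action gap of the MDP, and let $J:=\{t:H^2\le t\le T,\ \Delta_t>0\}$. Summing (9) and applying Azuma–Hoeffding shows that

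$$(1-\gamma)\mathcal R(T)\le H|J|+O(\sqrt T)$$

outside an event of probability $\delta$. It remains to show that $|J|=O(\sqrt T)$.

Apply (8) to this $J$. Its left side is at least $\eta|J|$ by (9), and its first sum is at most $2\beta\sqrt{|J|}$. Each $m_k$ is $\mathcal F_k$-measurable, so the martingale bound of Appendix B.1 still applies.

Suppose the transition in round $k$ is occurring for the $j$-th time. Then $A_{k+1}\succeq j\phi_k\phi_k^\top$, so $\|\phi_k\|^2_{A_{k+1}^{-1}}\le1/j$ and $b_k\le H^3\sqrt T/(p^2j)$. There are finitely many transitions, so only $O(\sqrt T)$ rounds have $b_k>\eta/(2H)$. Each adds at most $H^2/p$ to $\sum_km_kb_k$. The other rounds add at most $\eta|J|/2$ in total, since $\sum_km_k\le H|J|$.

Therefore, outside an event of probability $1/T+\delta$,

$$\eta|J|/2\le2\beta\sqrt{|J|}+O(\sqrt T).$$

This gives $|J|=O(\beta^2+\sqrt T)=O(\sqrt T)$. ∎

## C Details of the Counterexamples

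The transition probabilities below are affine in $y$, or in $(x,y)$. We take $\theta=(1,y)$ or $\theta=(1,x,y)$, and use the coefficient vectors as features. Normalization forces the first coordinate to equal $1$. With $p=1/4$, the set $\mathbb P$ is given by $1/4\le y\le3/4$ and $|x|\le1/4$. There are two actions, *safe* and *risky*, which differ at only one state.

### C.1 Proof of Proposition 1

Let $\gamma=1-1/n$. A hub $o$ pays zero. Three deterministic paths, each with $n-1$ states, lead back to $o$. Their states pay $0$, $1/2$ and $1$, respectively. At $o$, the safe action enters the $1/2$-path. The risky action enters the $1$-path with probability $y$ and the $0$-path otherwise. The true value is $y=1/4$.

Since $\gamma^{n-1}\ge1/e$, we have $K:=\gamma+\dots+\gamma^{n-1}\ge(n-1)/e\ge n/3$. Moreover,

$$V^*(o;\theta)=\frac{K\max\{y,1/2\}}{1-\gamma^n}.$$

If $s_t=o$, fewer than $t/n$ risky transitions have been observed. Moving from any $y\le1/2$ to $y=3/4$ therefore lowers the log-likelihood by at most $(t/n)\log3$. It raises the bias term by at least $n\sqrt t/12$, and it also raises the regularizer. For $t\le n^4/200$ the gain exceeds the loss. Every maximizer then has $y>1/2$, and VBMLE plays the risky action.

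That action has true gap $K/4$. From any round $t\le T$, the hub is reached within $n-1$ steps. Iterating (9) gives $G_t\ge\gamma^{n-1}K/4\ge n/(12e)\ge n/33$. ∎

**Remark 1.** Reparametrize this MDP by $\theta=(1,z)$ with $y=3/4-z/M$ and true value $z=0$. Then $0\le z\le M/2$. For fixed $n,T$ and large $M$, the plus-sign regularizer forces $y<1/2$ through round $T+n$. The risky action, which is now optimal, is never played in those rounds, and again $\mathcal R(T)\ge nT/33$. So, for the plus sign, a bound on $\|\theta^*\|_2$ cannot replace a bound on $B$.

### C.2 Proof of Proposition 2

Let $\gamma=1/2$. A deterministic path of $N=8000n$ zero-reward states leads to the state $u$ of the cycle

$$u\to\{u_0,u_1\}\to v\to\{v_0,v_1\}\to u.$$

The initial distribution has full support and puts mass $0.9$ on the start of the path. The cycle is specified as follows.

- The states $u_j$ and $v_j$ pay $j$.
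- The state $u$ pays zero and moves to $u_1$ with probability $1/2-x$.
- At $v$, the safe action pays $1/8$ and moves to $v_1$ with probability $1/2+x$. The risky action pays zero and moves to $v_1$ with probability $y$.

The true values are $(x,y)=(0,1/4)$. With $h:=\max\{3/4+x,\,y\}$,

$$V^*(u;\theta)=\tfrac8{15}\big[(\tfrac12-x)+\tfrac14h\big],\qquad V^*(v;\theta)=\tfrac8{15}\big[h+\tfrac14(\tfrac12-x)\big].$$

Suppose $s_t\in\{u,v\}$ and the risky action has not yet been played at $v$. The objective is strictly increasing in $y$, so every maximizer has $y=3/4$. Then $h=3/4+(x+|x|)/2$.

Let $S_t$ be the number of observed transitions with model probability $1/2+x$, minus the number with model probability $1/2-x$. As a function of $x$, the objective is the sum of a smooth even function, a positive multiple of $|x|$, and the odd function

$$S_t\operatorname{artanh}(2x)+\sigma\sqrt t\,x,\qquad \sigma=-\tfrac7{15}\text{ at }u,\quad\sigma=\tfrac2{15}\text{ at }v.$$

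The term in $|x|$ prevents $x=0$ from being a maximizer. On $|x|\le1/4$ we have $|\operatorname{artanh}(2x)|\le2.2|x|$. If $|S_t|\le\sqrt t/20$, the odd part therefore has the sign of $\sigma x$. Comparing $x$ with $-x$ shows that every maximizer has $x>0$ at $v$ and $x<0$ at $u$.

Consequently, VBMLE plays safe when it is at $v$. When it is at $u$, however, its stationary policy $\pi_t$ prescribes the risky action at $v$. The true loss of that policy at $u$ is $\frac8{15}\cdot\frac14\cdot(\frac34-\frac14)=\frac1{15}$.

Condition on starting at the head of the path, and couple VBMLE with the learner that always plays safe. For that learner, $S_t$ is a simple random walk with at most $2n$ steps by time $T=N+4n$. Kolmogorov's maximal inequality gives

$$\Pr\Big(\max_{t\le T}|S_t|\ge\sqrt N/20\Big)\le\frac{2n}{N/400}=0.1.$$

Outside this event, induction shows that the two trajectories agree, since the cycle is entered only after time $N$. Each of the $n$ visits to $u$ then costs $1/15$, and all other regret terms are nonnegative. The overall probability is at least $0.9^2>0.8$. ∎

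**Remark 2.** If the path is removed and $x=0$ is known, both actions at $v$ are optimal for $\theta_t$ as long as the risky one is untried. Resolve this tie toward risky when $s_t=u$ and toward safe when $s_t=v$. The stationary-policy regret is then linear in $T$ on a single six-state MDP.
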